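# The Computational Price of Delay as Payoff in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) introduced contextual linear bandits in which each loss is revealed after a delay proportional to its value. In multi-armed bandits, such delays add to the regret only about $d^\star$, the expected delay of the optimal action. The known overhead for linear bandits instead scales with the maximum delay $D$. We ask when an efficient learner can replace $D$ by $d^\star$, and show that the answer depends on the number $K$ of actions per round. For every constant $K$ and arbitrary action sets in dimension $n$, we give a polynomial-time algorithm with regret $\tilde O(\sqrt{nT}+n^{3(K-1)}(1+d^\star))$ over $T$ rounds. The first term is minimax optimal, and $D$ appears only in logarithms. With unlimited computation, the overhead is polynomial in both $n$ and $K$. We prove that no polynomial-time learner achieves this, even when $d^\star=0$, assuming either local pseudorandom generators or the hardness of learning with errors. For statistical query learners, we prove unconditionally that the exponent must be linear in $K$. Delay alone thus creates a statistical–computational gap in a problem that least squares otherwise solves.

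## 1 Introduction

Many outcomes are durations, such as a hospital stay or the transit time of a packet. A learner who wants to minimize a duration must also wait that long to observe it. Tang et al. (2024) and Schlisselberg et al. (2025) studied this *delay-as-payoff* model for multi-armed bandits (MAB). When the payoff is a loss, Schlisselberg et al. showed that the delay overhead is of order $d^\star$, up to logarithms. A slow arm can be dropped long before its losses arrive.

Zhang et al. (2025) added covariates to the model. For i.i.d. action sets they obtained regret $\tilde O(n^{1.5}\sqrt T+D\Delta_{\max})$, where $\Delta_{\max}$ is the largest gap, by enumerating a cover of size $O(T^n)$. Each of their bounds retains a term proportional to $D$. Schlisselberg et al. (2026) then proved an $\Omega(D)$ lower bound for linear bandits that holds even when $d^\star=0$.

That lower bound does not limit the number of actions. The motivating applications usually offer a few treatments for each patient, and no patient is seen twice. It is natural to hope that the MAB guarantee returns in this setting. We show that it does, and that what limits it is computation.

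**Contributions.**

- In Section 3, we design a *waiting policy* that learns only from which of its plays are still pending. Its total loss over $D$ rounds is $\tilde O(n^{O(K)}(1+d^\star))$, and it runs in polynomial time for constant $K$.

- In Section 4, we use this policy to obtain regret $\tilde O(\sqrt{nT}+K^2N^3(1+d^\star))$, where $N=\binom{n+K-1}{K-1}$. The action sets are arbitrary and $d^\star$ is unknown. To our knowledge, this is the first efficient algorithm for the problem whose overhead is polylogarithmic in $D$. An exponential-time variant has overhead $\tilde O(K^3n(1+d^\star))$.

- In Section 5, we show that the exponent must grow with $K$ for efficient learners. Assuming local pseudorandom generators, for every $c$ there is a constant $K$ at which polynomial-time learners suffer regret $\Omega(n^{c-1})$, although $\tilde O(n^{1.5})$ is achievable. Under subexponential hardness of learning with errors (LWE), the exponent in the time or the overhead must be $K^{\Omega(1)}$. For statistical query learners it must be $\Omega(K)$.

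**Related works.** Delays that are independent of the payoff can be handled by efficient black-box reductions (Joulani et al., 2013). Howson et al. (2023) obtained an additive penalty for such delays in generalized linear bandits. General payoff-dependent delays were studied by Lancewicki et al. (2021) for MAB and by Schlisselberg et al. (2026) for a fixed linear action set. The latter overhead is $\sqrt n$ times the largest expected delay. Xu et al. (2026) treat survival outcomes under a Cox model, whereas we model only the mean. These works concern the statistical cost of delay.

Our algorithm uses several known ideas. Weighting actions by inverse losses resembles the rule of Abe and Long (1999). Clearing denominators and linearizing go back to Beigel et al. (1995) and Arora and Ge (2011), and Beygelzimer et al. (2019) use a related lifting for bandit classification with a margin. Maass and Turán (1994) used the ellipsoid method for online learning, and Krishnamurthy et al. (2021) batch cuts to tolerate corruptions in contextual search. Our outer loop is the layered scheme of Auer (2002) and Chu et al. (2011), with rare updates as in Abbasi-Yadkori et al. (2011) and Ruan et al. (2021).

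For hardness, we follow Daniely and Vardi (2021) in turning a learner into a distinguisher, and Blum et al. (1994) in the statistical query argument. The nearest phenomenon we know is the hardness of learning halfspaces with Massart noise (Diakonikolas et al., 2022). Our instances must meet a further constraint: the expected loss is exactly linear.

## 2 Preliminary

We write $[K]=\{1,\dots,K\}$ and $\|x\|_H=\sqrt{x^\top Hx}$. The notation $\tilde O$ hides factors polylogarithmic in $n,K,T,D$. We assume that $K,T\ge2$ and that $D$ is a positive integer. Running times of our algorithms count arithmetic operations, including square roots.

**Protocol.** There is an unknown $\theta\in\mathbb R^n$ with $\|\theta\|_2\le1$. In round $t\in[T]$, the learner sees actions $a_{t,1},\dots,a_{t,K}$ in the unit ball. Repetitions are allowed, so smaller action sets are covered. Action $i$ has a random loss $u_{t,i}\in[0,1]$ with mean $\mu_{t,i}=\langle a_{t,i},\theta\rangle$. The actions and loss distributions are arbitrary but fixed in advance, and losses of different rounds are independent. The i.i.d. case is covered by conditioning on the contexts.

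The learner picks $i_t$ and incurs $u_t=u_{t,i_t}$. It receives this loss at the end of round $\lceil t+d_t\rceil$, where $d_t=Du_t$. Until then the play is *pending*. With $\mu_t^\star=\min_i\mu_{t,i}$, the regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T(\mu_{t,i_t}-\mu_t^\star).$$

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive values of $\mu_{t,i}-\mu^\star_t$. Zhang et al. (2025) keep losses nonnegative by placing $\theta$ and the actions in the positive orthant. Our upper bounds need only the nonnegativity.

**The optimal backlog.** Let $d_t^\star=D\mu_t^\star$. Our bounds are stated in terms of

$$b^\star=\max_{t\le T}\sum_{s\ge 1:\ 1\le t-s<D}\min\Big\{1,\frac{d_s^\star}{t-s}\Big\}.$$

If $d_t^\star\le d^\star$ for all $t$, then $b^\star\le d^\star(1+\ln D)$.

If the contexts are i.i.d. with $\mathbb E d_t^\star=d^\star$, then $\mathbb Eb^\star\le2d^\star(1+\ln D)+\ln T$. Indeed, each sum $X$ above has independent terms in $[0,1]$, so $\mathbb Ee^X\le e^{2\mathbb EX}$, and Jensen's inequality bounds the maximum of the $T$ sums. In both cases $1+b^\star$ may be read as $\tilde O(1+d^\star)$.

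## 3 First Step: Playing Well While Waiting

We first consider a stretch of $D$ rounds during which the learner waits for data. We aim only for small total loss, which is enough because few such stretches will be needed.

**Challenges.** The losses that arrive early are a biased sample, and the mean of a truncated loss is not linear in the action. A loss of zero may come from a bad action, and a long wait may come from an optimal one. In MAB these ambiguities are resolved by repeating an arm. Here an action may never appear again.

**Our ideas.** Fix a round $t$ and define, for $\vartheta\in\mathbb R^n$,

$$\lambda_{t,i}(\vartheta)=\langle a_{t,i},\vartheta\rangle+\frac1D,\qquad F_{t,i}(\vartheta)=\prod_{j\ne i}\lambda_{t,j}(\vartheta).$$

Call action $i$ *poor* if $\lambda_{t,i}(\theta)>2K\min_j\lambda_{t,j}(\theta)$, and *acceptable* otherwise. Acceptable actions have short expected delays, so few of them are pending at once. A large set of pending plays therefore consists mostly of poor ones.

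Being poor is a nonconvex condition on $\theta$, since it says that *some* other action is much better. However, $F_{t,i}(\theta)$ is proportional to $1/\lambda_{t,i}(\theta)$, so a poor action has a below-average value of $F_{t,i}(\theta)$. This is a linear inequality in the monomials of $\theta$.

There are $N=\binom{n+K-1}{K-1}\le(n+1)^{K-1}$ monomials of degree at most $K-1$. Let $w^\star\in\mathbb R^N$ list their values at $\theta$, and let $\phi_{t,i}\in\mathbb R^N$ list the coefficients of $F_{t,i}$. Then $F_{t,i}(\theta)=\langle\phi_{t,i},w^\star\rangle$. We search for $w^\star$ with an ellipsoid $E(w,H)=\{z:\|z-w\|_H\le1\}$. Each cut uses a batch of pending plays, so that a few wrong inequalities do no harm.

> **Algorithm 1: Waiting Policy via Robust Cuts**
>
> Set $C=\lceil8KN^2\ln(8nD)\rceil$, $M=1$, $w=0$, $H=I/K^2$, and $\mathcal Q=\emptyset$.
>
> *When called in round $t$:*
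>
> 1. Play $i_t\in\arg\max_i\langle\phi_{t,i},w\rangle$.
> 2. Set $x_t=\frac1K\sum_i\phi_{t,i}-\phi_{t,i_t}$. If this is zero, replace it by any nonzero vector. Add $t$ to the queue $\mathcal Q$.
>
> *At the end of every round:*
>
> 3. Remove from $\mathcal Q$ all plays whose losses have arrived.
> 4. If $|\mathcal Q|=M$, make a *cut*: replace $(w,H)$ by $(w',H')$ from Eq. (1) and empty $\mathcal Q$.
> 5. After the $C$-th cut with the current $M$, double $M$ and reset $w$ and $H$.

To define the cut, put $\tilde x_s=x_s/\|x_s\|_{H^{-1}}$, $\bar x=\frac1M\sum_{s\in\mathcal Q}\tilde x_s$ and $\Sigma=\frac1M\sum_{s\in\mathcal Q}\tilde x_s\tilde x_s^\top$. Then

$$G=H+\frac{\Sigma}{N},\qquad w'=w+\frac{G^{-1}\bar x}{2N},\qquad H'=\frac{G}{1+\frac1{2N^2}}.\tag{1}$$

**Theoretical performance.** Let $B=1+4K(b^\star+1+\ln D)+2\ln T$. The algorithm does not know $B$.

**Theorem 3.1.** *Suppose Algorithm 1 is called on a set $\mathcal T\subseteq[T]$ of rounds, where the event $t\in\mathcal T$ is determined by the losses of earlier rounds. Suppose also that $\mathcal T$ can always be covered by $J$ intervals of $D$ rounds. Then, with probability at least $1-1/T$,*

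$$\sum_{t\in\mathcal T}u_t\le32NB(C+J).$$

*The amortized time per round is $\mathrm{poly}(N)$.*

### 3.1 Analysis

**Step 1: poor plays give valid inequalities.** Let $\mathcal B$ be the Euclidean ball around $w^\star$ of radius $r=\frac12(2nD)^{-(K-1)}$. Since $\|w^\star\|_2^2\le\sum_{j=0}^{K-1}\|\theta\|_2^{2j}\le K$, the initial ellipsoid contains $\mathcal B$.

**Lemma 3.2.** *If Algorithm 1 plays a poor action in round $t$ using the center $w$, then $\langle x_t,z-w\rangle\ge0$ for all $z\in\mathcal B$.*

*Proof.* Let $i=i_t$, let $j$ be an optimal action, and let $x=\frac1K\sum_{i'}\phi_{t,i'}-\phi_{t,i}$. Evaluate all polynomials at $\theta$, where every factor $\lambda$ is at least $1/D$. Since $i$ is poor, $F_{t,j}=F_{t,i}\lambda_{t,i}/\lambda_{t,j}>2KF_{t,i}$. Hence

$$\langle x,w^\star\rangle\ge\frac{F_{t,j}}K-F_{t,i}>F_{t,i}\ge D^{-(K-1)}.$$

In particular $x\neq0$, so $x_t=x$. The $\ell_1$ norm of coefficients is submultiplicative, which gives $\|x_t\|_2\le2(\sqrt n+1)^{K-1}\le2(2n)^{K-1}$. Thus $\langle x_t,z\rangle\ge0$ on $\mathcal B$. The choice of $i_t$ gives $\langle x_t,w\rangle\le0$. ∎

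**Step 2: a cut tolerates outliers.**

**Lemma 3.3.** *Every cut satisfies $\ln\det H'\ge\ln\det H+\frac1{4N}$. Moreover, let $z\in E(w,H)$ satisfy $\langle x_s,z-w\rangle\ge0$ for all but at most $M/(8N)$ of the $s\in\mathcal Q$. Then $z\in E(w',H')$.*

*Proof.* We have $\Sigma\succeq0$ and $\mathrm{tr}(H^{-1}\Sigma)=1$, so $\det G\ge(1+1/N)\det H$. As $N\ge2$,

$$\ln\frac{\det H'}{\det H}\ge\ln\Big(1+\frac1N\Big)-\frac1{2N}\ge\frac1{4N}.$$

Let $e=z-w$ and $\alpha_s=\langle\tilde x_s,e\rangle$. By Cauchy–Schwarz, $|\alpha_s|\le1$. The quantity $\alpha_s^2-\alpha_s$ is at most $0$ when $\alpha_s\ge0$ and at most $2$ otherwise. Averaging gives $e^\top\Sigma e-\langle\bar x,e\rangle\le\frac1{4N}$. Also $\|\bar x\|_{G^{-1}}\le\|\bar x\|_{H^{-1}}\le1$. Therefore

$$\|z-w'\|_G^2=\|e\|_H^2+\frac{e^\top\Sigma e-\langle\bar x,e\rangle}N+\frac{\|\bar x\|_{G^{-1}}^2}{4N^2}\le1+\frac1{2N^2}.\qquad∎$$

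**Step 3: few acceptable plays are pending.**

**Lemma 3.4.** *For any learner, with probability at least $1-1/T$, at most $B$ acceptable plays are pending at the end of each round $t\le T$.*

*Proof.* Fix $t$. Plays with $t-s\ge D$ have arrived, and the play of round $t$ contributes at most one. For $1\le t-s<D$, let $X_s$ indicate that play $s$ is acceptable and $d_s>t-s$. An acceptable play has expected delay at most $2K(d_s^\star+1)$. By Markov's inequality, the mean of $X_s$ given all earlier losses is at most

$$p_s=\min\Big\{1,\frac{2K(d_s^\star+1)}{t-s}\Big\}.$$

These bounds satisfy $\sum_sp_s\le2K(b^\star+1+\ln D)$. Successive conditioning gives $\mathbb E\exp(\sum_sX_s)\le\exp(2\sum_sp_s)$. So $\sum_sX_s\le2\sum_sp_s+2\ln T$ except with probability $T^{-2}$. A union bound over $t$ completes the proof. ∎

**Combining everything.** We prove Theorem 3.1 on the event of Lemma 3.4.

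Suppose $M\ge8NB$. All plays in the queue are pending and were chosen with the current center. At most $B\le M/(8N)$ of them are acceptable. By Lemmas 3.2 and 3.3, every cut keeps $\mathcal B$ inside the ellipsoid. Comparing volumes gives $\det H\le r^{-2N}$. Since $\det H$ starts at $K^{-2N}$, the number of cuts with this $M$ is at most

$$8N^2\ln(K/r)\le8N^2(K-1)\ln(8nD)<C.$$

This $M$ is therefore never doubled, and the final value $\bar M$ is at most $16NB$.

Each value of $M$ is used for at most $C$ cuts. So at most $2C\bar M$ plays take part in cuts, and each has loss at most one.

Any other play $s$ is in the queue after each of $\lceil d_s\rceil\ge Du_s$ consecutive rounds, starting with round $s$. For this count we let the queue drain after round $T$. For the plays of one interval of length $D$, these rounds lie in a span of $2D$ rounds. The queue has fewer than $\bar M$ members after every round, so these plays satisfy $D\sum_s u_s\le2D\bar M$.

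The total loss is thus at most $2\bar M(C+J)\le32NB(C+J)$. A cut costs $O(MN^2+N^3)$ operations and removes $M$ plays. Computing the vectors $\phi_{t,i}$ costs $\mathrm{poly}(N)$, because $N\ge\max\{n,K\}$. ∎

### 3.2 Comparison with unlimited computation

To see how much of this bound is due to efficiency, we replace the ellipsoid by a halving scheme in the style of Auer and Long (1999).

**Proposition 3.5.** *In the setting of Theorem 3.1, an exponential-time policy has total loss at most $8KB(2Kn\ln(5D)+1+J)$ with probability at least $1-1/T$.*

*Proof.* Start with a $\frac1{2D}$-net of the unit ball, of size at most $(5D)^n$, as the candidate set. Each candidate votes for its greedy action, and the policy plays the action with the most votes. Keep the queue as in Algorithm 1. At a cut, delete each candidate that voted for more than $M/(2K)$ of the queued plays. When no candidate remains, double $M$ and restore the net.

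The average candidate voted for at least $M/K$ queued plays. A cut therefore deletes at least a $\frac1{2K}$ fraction of the candidates, and each $M$ is used for at most $2Kn\ln(5D)+1$ cuts.

The candidate nearest to $\theta$ votes only for actions of gap at most $1/D$, and these are acceptable. On the event of Lemma 3.4, it is never deleted once $M\ge2KB$. Hence $\bar M\le4KB$, and the loss count above applies unchanged. ∎

## 4 Extension to the Full Horizon

We now run a layered least-squares algorithm that updates its estimates rarely. Before each update it waits until all the relevant losses have arrived, which avoids censoring bias. Any round that needs the unfinished estimate is handed to the waiting policy.

> **Algorithm 2: Layered Elimination with a Waiting Policy**
>
> Set $L=\lceil\log_2T\rceil$ and $\beta=1+\sqrt{2\ln(KT)}$. Each level $h\in[L]$ starts *open*, with $\Psi_h=\emptyset$, $V_h=\bar V_h=I$ and $\hat\theta_h=0$.
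>
> In round $t$, set $S=[K]$. For $h=1,\dots,L$, until an action is played:
>
> 1. If $\beta\|a_{t,i}\|_{\bar V_h^{-1}}\le2^{-h}$ for all $i\in S$, keep only those $i$ with $\langle a_{t,i},\hat\theta_h\rangle\le\min_{j\in S}\langle a_{t,j},\hat\theta_h\rangle+2^{1-h}$, and go to the next level.
> 2. Otherwise, if level $h$ is closed, call the waiting policy on all $K$ actions.
> 3. Otherwise, play the first $i\in S$ with $\beta\|a_{t,i}\|_{\bar V_h^{-1}}>2^{-h}$. Add $t$ to $\Psi_h$ and $a_{t,i}a_{t,i}^\top$ to $V_h$. If now $\det V_h>2\det\bar V_h$, close the level until the end of round $t+D$. At that time, set $\bar V_h=V_h$ and $\hat\theta_h=V_h^{-1}\sum_{s\in\Psi_h}u_sa_{s,i_s}$, and reopen it.
>
> If all levels are passed, play any $i\in S$.

A single copy of the waiting policy serves all levels and keeps its state throughout.

**Guarantees and analysis.**

**Theorem 4.1.** *With Algorithm 1 as its waiting policy, Algorithm 2 runs in amortized time $\mathrm{poly}(N,\log T)$ per round and guarantees*

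$$\mathrm{Reg}=\tilde O\Big(\min\Big\{\sqrt{nT},\frac n{\Delta_{\min}}\Big\}+\min\big\{K^2N^3(1+b^\star),\ nD\Delta_{\max}\big\}\Big).$$

*With the policy of Proposition 3.5, the term $K^2N^3$ is replaced by $K^3n$.*

The term $\sqrt{nT}$ is necessary even without delay (Chu et al., 2011). A term of order $d^\star$ is necessary even for two fixed arms (Schlisselberg et al., 2025). For two treatments, the bound reads $\tilde O(\sqrt{nT}+n^3(1+d^\star))$.

The proof uses the following lemma, proved in Appendix A. Let $\Lambda=n\ln(1+T/n)$ and $\Gamma=256\beta^2\Lambda L$.

**Lemma 4.2.** *The rounds in which the waiting policy is not called contribute at most $\min\{\sqrt{\Gamma T},\Gamma/\Delta_{\min}\}+5$ to the regret.*

*Proof of Theorem 4.1.* Since $\ln\det V_h\le\Lambda$, the levels are closed at most $J=\lfloor L\Lambda/\ln2\rfloor=\tilde O(n)$ times in total. Every call falls in one of these periods of $D$ rounds. The regret of the calls is therefore at most $JD\Delta_{\max}$.

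Calls and actions are determined by earlier losses, and $\mu_t^\star\ge0$. So the regret of the calls is also at most their expected total loss. By Theorem 3.1, this is at most $32NB(C+J)+1=\tilde O(K^2N^3(1+b^\star))$. Proposition 3.5 gives the second variant in the same way. Adding Lemma 4.2 completes the proof. ∎

## 5 Hardness as the Number of Actions Grows

Throughout this section, $T=D$. A *zero-loss instance* has i.i.d. contexts, each containing an action of expected loss zero, so that $d^\star=b^\star=0$. With unlimited computation, Theorem 4.1 gives regret $\tilde O(\sqrt{nD}+K^3n)$ on these instances. A learner is *polynomial-time* if it runs in time $\mathrm{poly}(n,K,D)$ on every transcript. The proofs of the results below are in Appendix B.

**The construction.** Each action is a guess about a secret, and its expected loss measures how wrong the guess is. The guess undergoes a hidden random check. A correct guess always passes, and a wrong one fails with some probability $g$. Passing gives loss zero, and failing gives the expected loss divided by $g$.

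The mean loss is then exactly linear, so regression reveals the secret once the nonzero losses arrive. Until then, the learner sees only the outcomes of the checks. We choose the checks so that these outcomes are pseudorandom.

**Local pseudorandom generators.** We use the following assumption on the generator of Goldreich (2000). It is the assumption of Daniely and Vardi (2021), restricted to the sensitive predicates studied by Applebaum (2013).

**Assumption 5.1.** For every integer $c'>1$, there are $k$ and a predicate $P(z)=z_1\oplus P'(z_2,\dots,z_k)$ with the following property. Let $s\in\{0,1\}^\ell$ be uniform, and draw $\ell^{c'}$ independent uniform $k$-tuples $U$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes the pairs $(U,P(s_U))$ from the same tuples with independent fair bits, with advantage above $1/3$ for all large $\ell$.

**Theorem 5.2.** *Under Assumption 5.1, for every integer $c\ge1$ there is a constant $K$ with the following property. For every polynomial-time learner and infinitely many $n$, there is a zero-loss instance with $D=n^c$ on which*

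$$\mathrm{Reg}\ge\frac{D}{80K^2n}.$$

*The instance lies in the positive orthant and has $\Delta_{\min}\ge1/(K\sqrt n)$.*

On these instances, the exponential-time variant has regret $\tilde O(n^{1.5})$. Algorithm 2 achieves the same in polynomial time if the delay is removed, because its levels can then be updated at once. Hardness thus requires both the delay and the time limit. Under the conjecture of Applebaum and Lovett (2016) on the XOR-MAJ predicate, one may take $K=2^{O(c)}$.

**Learning with errors.** Allowing features of both signs, we obtain faster growth in $K$. An LWE sample with secret $s\in\mathbb Z^\ell$ is a pair $(c,\langle c,s\rangle+e\bmod q)$, where $c\in\mathbb Z_q^\ell$ is uniform and $e$ is an independent integer error.

**Theorem 5.3.** *Let $\ell\ge7$, $k\ge1$ and $q\ge32k$ be integers. Set $n=(\ell+1)^2$ and $K=400k^2$, and let $D\ge20nK^3$. Suppose a learner has regret at most $D/(80nK^6)$ on all zero-loss instances with these parameters. Then one run of the learner, plus time $D\cdot\mathrm{poly}(\ell,k,\log q)$, distinguishes $D$ LWE samples from uniform pairs with advantage at least $0.8$. This holds for every secret with $\|s\|_1\le k$ and every error distribution on $[-q/16,q/16]$.*

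Let *standard LWE* have a prime modulus $32\ell^2\le q\le\mathrm{poly}(\ell)$, with errors and secret coordinates drawn from a rounded Gaussian of width $3\sqrt\ell$. A polynomial-time distinguisher for this problem gives a quantum polynomial-time algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors (Regev, 2009; Applebaum et al., 2009).

**Corollary 5.4.** *Fix $\varepsilon\in(0,1)$. Consider a learner with running time $f\cdot\mathrm{poly}(D)$ and regret at most $f\cdot D^{1-\varepsilon}$ on all zero-loss instances, where $f=f(n,K)\ge1$.*

1. *If standard LWE has no polynomial-time distinguisher, then $f$ cannot be $\mathrm{poly}(n,K)$.*
2. *If standard LWE requires time $2^{\Omega(\ell^\gamma)}$ for some $\gamma\in(0,1]$, then $f$ cannot be $n^{O(K^{\gamma/5})}$.*

**Statistical queries.** A *statistical query learner* sees the contexts but no individual losses. In round $t$ it may submit functions $\psi$ with values in $[-1,1]$. For each, it receives a number within $\rho$ of $\mathbb E\,\psi(\mathcal A,j,\min\{u_j,t/D\})$. Here $\mathcal A$ is a fresh context, $j$ is a uniform action, and $u_j$ is its loss. The truncation at $t/D$ reflects that at most $t$ rounds have elapsed.

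**Theorem 5.5.** *Let $K\ge4$, let $p\ge\max\{K,16\}$ be prime, let $n=((K-1)p+1)^2$, and let $D\ge2nK$. Suppose a statistical query learner makes at most $R$ queries, where*

$$R/\rho^2\le p^{K-3}/8=\Theta_K\big(n^{(K-3)/2}\big).$$

*Then, for some zero-loss instance and some valid answers, its regret is at least $D/(32K^2n)$.*

In particular, fix $K$ and suppose that $R$ and $1/\rho$ are bounded by a fixed polynomial in $D$. Then the regret remains $\Omega(D/n)$ for $D$ as large as $n^{\Omega(K)}$. This matches the order of the exponent in Theorem 4.1.

## 6 Conclusion

With any constant number of actions per round, contextual linear bandits with delay as loss admit an efficient algorithm whose overhead is governed by the delay of the optimal action. The degree of the polynomial must grow with the number of actions, and the reason is computational.

Two gaps remain. First, the linear exponent is proved only for statistical query learners, while subexponential LWE gives $K^{\Omega(1)}$ for all learners. Second, both of those constructions use signed features. In the positive orthant, our bounds place the exponent between $\Omega(\log K)$, under the XOR-MAJ conjecture, and $O(K)$.

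## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Applebaum, B. Pseudorandom generators with long stretch and low locality from random local one-way functions. SIAM J. Comput., 2013.
- Applebaum, B., Cash, D., Peikert, C., and Sahai, A. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.
- Applebaum, B. and Lovett, S. Algebraic attacks against random local functions and their countermeasures. STOC, 2016.
- Arora, S. and Ge, R. New algorithms for learning in presence of errors. ICALP, 2011.
- Auer, P. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- Auer, P. and Long, P. Structural results about on-line learning models with and without queries. Machine Learning, 1999.
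- Beigel, R., Reingold, N., and Spielman, D. PP is closed under intersection. JCSS, 1995.
- Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., and Zhang, C. Bandit multiclass linear classification: Efficient algorithms for the separable case. ICML, 2019.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- Brakerski, Z. and Vaikuntanathan, V. Efficient fully homomorphic encryption from (standard) LWE. FOCS, 2011.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. Contextual bandits with linear payoff functions. AISTATS, 2011.
- Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. COLT, 2021.
- Diakonikolas, I., Kane, D., Manurangsi, P., and Ren, L. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.
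- Goldreich, O. Candidate one-way functions based on expander graphs. ECCC, 2000.
- Howson, B., Pike-Burke, C., and Filippi, S. Delayed feedback in generalised linear bandits revisited. AISTATS, 2023.
- Joulani, P., György, A., and Szepesvári, C. Online learning under delayed feedback. ICML, 2013.
- Krishnamurthy, A., Lykouris, T., Podimata, C., and Schapire, R. Contextual search in the presence of irrational agents. STOC, 2021.
- Lancewicki, T., Segal, S., Koren, T., and Mansour, Y. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- Maass, W. and Turán, G. How fast can a threshold gate learn? In Computational Learning Theory and Natural Learning Systems, 1994.
- Regev, O. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
- Ruan, Y., Yang, J., and Zhou, Y. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
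- Schlisselberg, O., Cohen, I., Lancewicki, T., and Mansour, Y. Delay as payoff in MAB. AAAI, 2025.
- Schlisselberg, O., Zhang, M., and Mansour, Y. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- Tang, Y., Wang, Y., and Zheng, Z. Stochastic multi-armed bandits with strongly reward-dependent delays. AISTATS, 2024.
- Xu, Y., Lu, W., and Song, R. Online survival analysis: A bandit approach under Cox PH model. arXiv:2604.20296, 2026.
- Zhang, M., Wang, Y., and Luo, H. Contextual linear bandits with delay as payoff. ICML, 2025. arXiv:2502.12528.

## A Omitted Details in Section 4

*Proof of Lemma 4.2.* Whether a round reaches level $h$, and with which set $S$, depends only on the estimates and matrices of lower levels. Whether level $h$ then plays, what it plays, and when it closes or reopens do not depend on its own losses. The waiting policy affects no level.

By induction, $\Psi_h$, its actions and its update times are functions of the losses in $\Psi_1\cup\dots\cup\Psi_{h-1}$. This set of rounds is disjoint from $\Psi_h$. Reveal the losses level by level. Conditionally on the lower levels, the losses in $\Psi_h$ are then independent and have their original distributions.

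Fix $t$, $h$ and $a=a_{t,i}$. The estimate in use at round $t$ satisfies

$$\langle a,\hat\theta_h-\theta\rangle=\sum_s\big(a^\top\bar V_h^{-1}a_{s,i_s}\big)(u_s-\mu_{s,i_s})-a^\top\bar V_h^{-1}\theta,$$

where the sum is over the rounds included in $\bar V_h$. The squared coefficients sum to at most $\|a\|^2_{\bar V_h^{-1}}$, and the last term has absolute value at most $\|a\|_{\bar V_h^{-1}}$. By Hoeffding's inequality,

$$|\langle a,\hat\theta_h-\theta\rangle|\le\beta\|a\|_{\bar V_h^{-1}}$$

except with probability $2(KT)^{-4}$. All $KTL$ of these bounds hold together with probability at least $1-1/T$. The failure event adds at most $1$ to the regret, so assume that they hold.

When level $h$ is passed, all estimates on $S$ are accurate to within $2^{-h}$. An optimal action therefore survives, and every survivor has gap at most $4\cdot2^{-h}$. It follows that plays in $\Psi_h$ have gap at most $8\cdot2^{-h}$. Rounds that pass all levels contribute at most $4$ in total.

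Just before a play at level $h$, we have $V_h\succeq\bar V_h$ and $\det V_h\le2\det\bar V_h$, so $V_h\preceq2\bar V_h$. The played action thus satisfies $4^{-h}/(2\beta^2)\le\|a\|^2_{V_h^{-1}}\le1$. It increases $\ln\det V_h$ by $\ln(1+\|a\|^2_{V_h^{-1}})\ge4^{-h}/(4\beta^2)$. Hence $|\Psi_h|\le4\beta^2\Lambda4^h$.

The squared gaps of all plays in $\bigcup_h\Psi_h$ therefore sum to at most $\Gamma$. Cauchy–Schwarz gives the bound $\sqrt{\Gamma T}$. The inequality $\Delta\le\Delta^2/\Delta_{\min}$, valid for every gap $\Delta$, gives the other bound. ∎

## B Omitted Details in Section 5

### B.1 Instances defined by checks

Let a random variable $v$ determine the context. Let action $j$ have linear expected loss $\mu(v,j)\ge0$, which is zero for at least one $j$. Suppose that $\tau>0$ and $g(v,j)\in[0,1]$ satisfy, for every $(v,j)$,

$$\mu(v,j)=g(v,j)=0\qquad\text{or}\qquad\tau\le\mu(v,j)\le g(v,j).\tag{2}$$

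Let the loss be $\mu/g$ with probability $g$, and zero otherwise. This defines a zero-loss instance with $\Delta_{\min}\ge\tau$. Put $m=\lfloor\tau D\rfloor$ and $y_t=\mathbf 1\{u_t>0\}$.

**Lemma B.1.** *During the first $m$ rounds, the only feedback is the bit $y_t$ at the end of round $t$, and*

$$\mathrm{Reg}\ge\tau\sum_{t\le m}\Pr[\mu_{t,i_t}>0].$$

*Suppose also that $\tau D\ge20$, and consider the test that accepts when $\sum_{t\le m}y_t\le m/4$.*

1. *If $\mathrm{Reg}\le\tau^2D/80$, the test accepts with probability at least $0.9$.*
2. *If the learner is instead fed bits that each equal $1$ with conditional probability at least $1/2$, the test accepts with probability at most $0.1$.*

*Proof.* A zero loss arrives at once. A nonzero loss is at least $\tau$, so it arrives after round $m$. The regret bound follows from Eq. (2).

Since $y_t=1$ implies $\mu_{t,i_t}>0$, the first case gives $\mathbb E\sum_{t\le m}y_t\le\tau D/80\le m/40$, and Markov's inequality applies. In the second case, the sum dominates a $\mathrm{Bin}(m,1/2)$ variable. Hoeffding's inequality then bounds the acceptance probability by $e^{-m/8}<0.1$. ∎

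### B.2 Proof of Theorem 5.2

Take $P$ from Assumption 5.1 with $c'=2c+1$. Set $K=2^{k+1}$ and $n=\ell^2+\ell$.

**The instance.** Index the $n$ coordinates by the statements "$s_i=b$" and "$s_i\oplus s_{i'}=b$", for $i<i'$ and $b\in\{0,1\}$. Let $\theta$ equal $1/\ell$ on false statements and $0$ on true ones. Half of the statements are false, so $\|\theta\|_2\le1$.

The context is given by a uniform set $I\subseteq[\ell]$ of size $k+1$. It has one action for each guess $\sigma\in\{0,1\}^I$. Call $\sigma$ *symmetric* if $P(\sigma_U)=P(\bar\sigma_U)$ for every $k$-tuple $U$ of distinct elements of $I$, where $\bar\sigma$ is the bitwise complement.

The action $\sigma$ asserts all two-variable statements on $I$ that $\sigma$ satisfies. If $\sigma$ is not symmetric, it also asserts "$s_i=\sigma_i$" for each $i\in I$. Its feature vector is the indicator of its assertions divided by $k+1$, which has norm at most one. Its expected loss is the number of false assertions times $\tau=1/((k+1)\ell)$. Define

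$$g(I,\sigma)=\Pr_U[P(\sigma_U)\ne P(s_U)],$$

where $U$ is uniform among the $(k+1)!$ tuples in $I$. We claim that $\mu>0$ exactly when $g>0$.

- If $\sigma=s_I$, both vanish.
- If $\sigma=\bar s_I$, all two-variable assertions are true. Both quantities vanish if $\sigma$ is symmetric, and both are positive otherwise.
- In the remaining case, $\sigma$ is right at some index $i$ and wrong at some index $i'$. The assertion about this pair is false, so $\mu>0$. Consider the two tuples that start with $i$ or $i'$ and continue with the other $k-1$ indices in a fixed order. By the form of $P$, they give different values of $P(\sigma_U)\oplus P(s_U)$. Hence $g>0$.

A positive $g$ is at least $1/(k+1)!$, while $\mu\le(k+1)/\ell$. So Eq. (2) holds for large $\ell$.

**The reduction.** In each round, take a fresh challenge pair $(U,b)$. Form $I$ by adding a uniform new index to $U$, and show the learner the context of $I$. When it plays $\sigma$, give it the bit $y=b\oplus P(\sigma_U)$.

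Given $I$ and the past, the tuple $U$ is uniform in $I$. So if $b=P(s_U)$, this simulates the first $m$ rounds of the instance exactly. If $b$ is a fair bit, then so is $y$.

For large $\ell$, we have $\tau D\ge20$ and $m\le n^c\le\ell^{c'}$. Also $\tau^2\ge1/(K^2n)$. If the learner's regret were at most $D/(80K^2n)$ on all these instances for all large $\ell$, Lemma B.1 would give a polynomial-time distinguisher with advantage $0.8$. This contradicts Assumption 5.1. ∎

### B.3 Proofs of Theorem 5.3 and Corollary 5.4

**The instance.** Choose primes $p_1\in(32k,64k)$ and $p_2\in(64k,128k)$, and let $Z=k(p_1+p_2)$. Then $2Z<p_1p_2$ and $2Z+1\le K$.

The context is given by $v\in\mathbb Z^\ell$ with independent coordinates. Each is a sum of independent uniform elements of $\{0,\dots,p_1-1\}$ and $\{0,\dots,p_2-1\}$. Put $z=\langle v,s\rangle$, so that $|z|\le Z$. There is one action for each integer guess $j\in[-Z,Z]$, with

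$$a(v,j)=\frac{(v,-j)^{\otimes2}}{(\ell+1)Z^2},\qquad\theta=\frac{(s,1)^{\otimes2}}{k^2+1}.$$

These vectors have norm at most one. Moreover,

$$\mu(v,j)=\tau(z-j)^2\le\frac14,\qquad\text{where }\tau=\frac1{(\ell+1)Z^2(k^2+1)}\ge\frac1{\sqrt nK^3}.$$

**The check.** Take a fresh challenge pair $(c,b)$, with entries in $\{0,\dots,q-1\}$. We switch the modulus by rounding (Brakerski and Vaikuntanathan, 2011), and hide both the new modulus and a random multiplier from the learner.

1. Draw $p$ uniformly from $\{p_1,p_2\}$, and let $p'$ be the other prime. Draw $r$ uniformly from $\{1,\dots,p-1\}$.
2. Set $c_i'=\lfloor(pc_i+\xi_i)/q\rfloor$, with $\xi_i$ uniform on $\{0,\dots,p-1\}$.
3. Set $v_i=\zeta_i+\big((r^{-1}c_i'-\zeta_i)\bmod p\big)$, with $\zeta_i$ uniform on $\{0,\dots,p'-1\}$.
4. Show the context of $v$. When the learner plays $j$, give it the bit $y=\mathbf 1\{\|b/q-rj/p\|_{\mathbb T}>1/8\}$. Here $\|\cdot\|_{\mathbb T}$ is the distance to the nearest integer.

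The integer $pc_i+\xi_i$ is uniform on $\{0,\dots,pq-1\}$, so $c'$ is uniform on $\mathbb Z_p^\ell$. The two summands of $v_i$ are therefore independent and uniform. Thus $v$ has the stated distribution and is independent of $(p,r)$.

Suppose that $(c,b)$ is an LWE sample. We have $|c_i'/p-c_i/q|\le\max\{1/p,1/q\}\le1/(32k)$ and $rz\equiv\langle c',s\rangle\pmod p$. Hence

$$\Big\|\frac bq-\frac{rz}p\Big\|_{\mathbb T}\le\frac1{16}+\frac1{32}<\frac18.\tag{3}$$

Let $g(v,j)$ be the conditional probability, given $v$, that the guess $j$ produces $y=1$. By Eq. (3), $g(v,z)=0$.

Now let $j\ne z$. Since $|j-z|<p_1p_2$, with probability at least $1/2$ the prime $p$ does not divide $j-z$. In that case $r(j-z)$ is uniform on the nonzero residues modulo $p$. So $\|r(j-z)/p\|_{\mathbb T}>1/4$ with probability at least $1/2$, and Eq. (3) then forces $y=1$. Thus $g(v,j)\ge1/4\ge\mu(v,j)$. Eq. (2) holds, and the first $m$ rounds of the resulting instance are simulated exactly.

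If $(c,b)$ is uniform, then $b$ is independent of $(p,r,j)$ and of the past. So $y=0$ with conditional probability at most $1/4+1/q<1/2$.

Finally, $\tau D\ge20$ and $D/(80nK^6)\le\tau^2D/80$. Lemma B.1 gives the claimed advantage. ∎

*Proof of Corollary 5.4.* Take $k=\ell^2$, so that $K=400\ell^4$, and set $D=\lceil(80nK^6f)^{1/\varepsilon}\rceil$. The learner then meets the hypothesis of Theorem 5.3.

In the first case, $D$ and the total running time are $\mathrm{poly}(\ell)$. In the second, both are $2^{O(\ell^{4\gamma/5}\log\ell)}=2^{o(\ell^\gamma)}$. All errors and secret coordinates are at most $\ell$ in absolute value, except with probability $(D+\ell)e^{-\Omega(\ell)}=o(1)$. Theorem 5.3 therefore gives a distinguisher for standard LWE with advantage $0.8-o(1)$, a contradiction. ∎

### B.4 Proof of Theorem 5.5

**The instances.** Let $k=K-1$ and $\ell=kp$, and identify $[\ell]$ with $[k]\times\mathbb F_p$. Let $\mathcal S$ consist of the graphs over $[k]$ of the polynomials of degree at most $k-3$. Then $|\mathcal S|=p^{K-3}\ge16$. Each member has $k$ elements, and two distinct members share at most $k-3$.

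Fix $S\in\mathcal S$. The context is given by a uniform $v\in\{0,1\}^\ell$, and we put $z=\sum_{i\in S}v_i$. For $j\in\{0,\dots,k\}$, set

$$a(v,j)=\frac{(v,-j)^{\otimes2}}{2\ell},\qquad\theta=\frac{(\mathbf 1_S,1)^{\otimes2}}K.$$

These vectors have norm at most one, and $\mu(v,j)=\tau(z-j)^2$ with $\tau=1/(2\ell K)$. Define

$$f_S(v,j)=(-1)^{z-j}\Big(1-\frac{(z-j)^2}{k^2}\Big),\qquad g=\frac{1-f_S}2.$$

Then $g=0$ when $j=z$, and always $g\ge(z-j)^2/(2k^2)\ge\mu$. So Eq. (2) holds.

For fixed $j$, the function $f_S$ is the parity on $S$ times a quadratic polynomial in the coordinates of $S$. Its Fourier expansion therefore involves only subsets of $S$ of size at least $k-2$. It follows that the functions $f_S$ are pairwise orthogonal under the uniform distribution on $(v,j)$. Each has norm at most one.

**The answers.** For $t\le m$, the truncated loss is either $0$ or $t/D$. Write $\psi_0(v,j)$ and $\psi_1(v,j)$ for the two corresponding values of a query. Its expectation is

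$$\mathbb E\Big[\frac{\psi_0+\psi_1}2\Big]+\mathbb E\Big[f_S\,\frac{\psi_0-\psi_1}2\Big].$$

Call the first term the *null answer*. It does not depend on $S$. By Bessel's inequality, it is within $\rho$ of the truth for all but at most $\rho^{-2}$ sets $S$. Let the oracle give the null answer whenever it is valid, and the exact answer otherwise.

Draw $S$ uniformly. Compare the real run with the run that has the same contexts and internal randomness but receives only null answers. The latter is independent of $S$. The two runs agree through round $m$ with probability at least $1-R/(\rho^2|\mathcal S|)\ge7/8$.

In the null run, fix a round $t\le m$, the earlier contexts and the internal randomness. The guess is then a function $j(v)$ of the current context. A correct guess has the same parity as $z$, and the parities on different sets are orthonormal. By Cauchy–Schwarz and Bessel's inequality,

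$$\Pr[j(v)=z]\le\frac12+\frac12\,\mathbb E_S\mathbb E_v\big[(-1)^{j(v)+z}\big]\le\frac12+\frac1{2\sqrt{|\mathcal S|}}\le\frac58.$$

The real run therefore guesses wrongly with probability at least $3/8-1/8=1/4$ in each round $t\le m$. Since $\tau D\ge1$, Lemma B.1 shows that the regret averaged over $S$ is at least

$$\frac{\tau m}4\ge\frac{\tau^2D}8\ge\frac D{32K^2n}.$$

Some $S\in\mathcal S$ attains at least this average. ∎
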